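\documentclass[12pt,reqno]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{enumerate}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\begin{center}
{\Large\bf A short proof of asymptotic normality for the difference between the classical and weighted-Gini betas}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip

\noindent
\textbf{Abstract.}
Gribkova and Zitikis (2017) stated a central limit theorem for the empirical difference between the classical and weighted-Gini betas, allowing weight functions that jump or are unbounded. We give a short, self-contained proof, which shows that the estimator is asymptotically an average of independent random variables. One inequality for the weight function and the variance of the binomial distribution take the place of the limit theory of concomitants and $L$-statistics. The original statement omits a tail condition on the regression function that its proof needs, and we show that it is false without one. We supply such a condition. It holds automatically for every weight function given as an example in the original paper and admitted by its hypotheses.

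\section{Introduction}
\label{sec-intro}

Let $X$ be the return on an asset and $Y$ the return on the market, with cumulative distribution function (cdf) $F_Y$. The capital asset pricing model and its insurance counterpart (Furman and Zitikis, 2017) measure the sensitivity of $X$ to $Y$ by the classical and the weighted-Gini beta, respectively:
\[
\beta=\frac{\mathbf{Cov}[X,Y]}{D},
\qquad
\beta_G=\frac{\mathbf{Cov}[X,w\circ F_Y(Y)]}{B}.
\]
Here $w:(0,1)\to\mathbb{R}$ is a weight function, $D=\mathbf{Var}[Y]$, and $B=\mathbf{Cov}[Y,w\circ F_Y(Y)]$. All the covariances are assumed to be finite, with $BD\neq0$. The standard examples of $w$ are $w_{\mathrm{CTE}}(t)=\one\{t>\nu\}$, which has a jump, and $w_{\mathrm{PHT}}(t)=\nu(1-t)^{\nu-1}$, which is unbounded when $\nu<1$.

The main result of Gribkova and Zitikis (2017), Theorem~2.3 of the arXiv version, is the asymptotic normality of the plug-in estimator of $\Delta=\beta_G-\beta$. Their proof sorts the sample and applies Lindeberg's theorem conditionally to the concomitants, using results of Bhattacharya (1974) and van Zwet (1980). It then treats the regression part with the Brownian bridge construction of Shorack (1972), and joins the two limits by a lemma of Yang (1981). Gribkova and Zitikis (2019) follow the same scheme. Other approaches exist for related problems: see Gribkova et al.\ (2022) for the weight $w_{\mathrm{CTE}}$, Kaji (2019) for bounded weights, and Gribkova et al.\ (2025) for $L$-functionals of one variable. We know of no other proof of the theorem itself.

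The proof below uses none of these results. We bound each remainder in mean or in mean square, and then apply the classical central limit theorem to one sum of independent and identically distributed (iid) terms.

Several of the ideas are classical. Replacing ranks by uniform variables in mean square goes back to H\'ajek (1961). Linearizing an $L$-statistic under an integral of the empirical cdf is the method of Shorack (1972) and Boos (1979). For Lipschitz weights, it is standard to bound the resulting remainder through moments of the empirical cdf (e.g., Serfling, 1980, Chapter~8; Chen and Shao, 2007, Section~3.3). Mason and Shorack (1992) showed that, for $L$-statistics with regularly varying weights, a finite asymptotic variance suffices. What makes the present proof short is inequality \eqref{key} below. It treats the jumps of $w$ and the endpoints of $(0,1)$ alike, so that the easy argument for Lipschitz weights carries over to all the weights in the theorem.

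Section~\ref{sec-main} states the results, Section~\ref{sec-proofs} proves them, and Section~\ref{sec-summary} is a summary. The whole proof of the main theorem is in Section~\ref{sec-proof1}. We write $U=F_Y(Y)$, $Q=F_Y^{-1}$, $z_0=\E[w(U)]$, and
\begin{gather*}
G(t)=\E[X\mid Y=Q(t)],\qquad v^2(t)=\mathbf{Var}[X\mid Y=Q(t)],\\
\tau(t)=t(1-t),\qquad K(s,t)=\min(s,t)-st .
\end{gather*}
The spaces $L_p$, and integrals without limits, refer to $(0,1)$. The letter $c$ stands for positive constants that do not depend on $n$, and limits are taken as $n\to\infty$ unless stated otherwise.

\section{Main results}
\label{sec-main}

Let $(X_k,Y_k)$, $k\ge1$, be independent copies of $(X,Y)$, and put
\[
U_k=F_Y(Y_k),\qquad
\widehat U_k=\frac1{n+1}\sum_{j=1}^n\one\{Y_j\le Y_k\},\qquad
\overline z_0=\frac1n\sum_{k=1}^n w(\widehat U_k).
\]
With $\overline X$ and $\overline Y$ the sample means, the estimator is $\widehat\Delta_n=\widehat\beta_{G,n}-\widehat\beta_n$, where
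\[
\widehat\beta_{G,n}=\frac{\sum_{k}(X_k-\overline X)(w(\widehat U_k)-\overline z_0)}{\sum_{k}(Y_k-\overline Y)(w(\widehat U_k)-\overline z_0)},
\qquad
\widehat\beta_n=\frac{\sum_{k}(X_k-\overline X)(Y_k-\overline Y)}{\sum_{k}(Y_k-\overline Y)^2}.
\]
Its asymptotic variance is expressed through the functions
\begin{align*}
H_1&=(G-\E[X])-\beta_G(Q-\E[Y]),\\
H_2&=(G-\E[X])(Q-\E[Y])-\beta(Q-\E[Y])^2
\end{align*}
and the measures $\dd\mu_1=(w-z_0)\,\dd H_1$ and $\dd\mu_2=\dd H_2$. Set
\[
\Upsilon_1^2=\int v^2\Big(\frac{w-z_0}{B}-\frac{Q-\E[Y]}{D}\Big)^2\dd t,
\qquad
\Upsilon_2^2=\frac{I_{11}}{B^2}-\frac{2I_{12}}{BD}+\frac{I_{22}}{D^2},
\]
where $I_{ij}=\iint K(s,t)\,\dd\mu_i(s)\,\dd\mu_j(t)$.

The original theorem presupposes that $\Upsilon_2^2$ is defined, and so do we throughout. That is, $G$ has bounded variation on compact subintervals of $(0,1)$, and the Lebesgue--Stieltjes integrals $I_{ij}$ converge (absolutely). We take $G$ to be left-continuous, which alters it at no more than countably many points. The hypotheses of Gribkova and Zitikis (2017) are as follows.

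\medskip
\noindent\textbf{Conditions (GZ).}
The cdf $F_Y$ is continuous. The function $w$ is continuously differentiable outside a finite set $S\subset(0,1)$, and $Q$ and $G$ are continuous at each point of $S$. For some $b\in[0,1)$, with $r=\max\{4,2/(1-b)\}$,
\begin{enumerate}[{\rm (i)}]
\item $|w|+\tau|w'|\le c\,\tau^{-b/2}$ outside $S$;
\item $\E[|Y|^{r_1}]<\infty$ for some $r_1>r$;
\item $v^2\le c\,\tau^{-2/r+\gamma}$ for some $\gamma>0$.
\end{enumerate}

To let the two endpoints behave differently, we fix any $a_0,a_1\in[0,b/2]$ such that
\begin{equation}
\label{envelope}
|w|+\tau|w'|\le c\rho\ \text{ outside }S,\qquad\text{where }\ \rho(t)=t^{-a_0}+(1-t)^{-a_1}.
\end{equation}
By (i), the choice $a_0=a_1=b/2$ is always available. For a left-continuous function $H$ of locally bounded variation, let $V_H(u)$ be its total variation between $u$ and $1/2$, and let
\[
\psi_H(u)=\int\big(t-\one\{u\le t\}\big)\big(w(t)-z_0\big)\,\dd H(t).
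\]

\begin{theorem}
\label{thm-main}
Assume {\rm (GZ)} and the tail condition
\begin{equation}
\label{tail}
\rho V_G\in L_2 .
\end{equation}
Then
\[
n^{1/2}(\widehat\Delta_n-\Delta)=n^{-1/2}\sum_{k=1}^n\Lambda_k+o_{\Prob}(1)
\stackrel{law}{\to}\mathcal N(0,\Upsilon_1^2+\Upsilon_2^2),
\]
where
\begin{equation}
\label{influence}
\Lambda_k=\big(X_k-G(U_k)\big)\Big(\frac{w(U_k)-z_0}{B}-\frac{Y_k-\E[Y]}{D}\Big)
+\Big(\frac{\psi_{H_1}(U_k)}{B}-\frac{H_2(U_k)}{D}\Big).
\end{equation}
\end{theorem}

For a monotone regression function, \eqref{tail} is just the second-moment condition $\rho G\in L_2$. For a linear one, as in the Gaussian model, it follows from (ii). The original statement has no counterpart of \eqref{tail}, but some condition of this kind is unavoidable.

\begin{theorem}
\label{thm-example}
There are $(X,Y)$ and $w$ satisfying {\rm (GZ)}, with $\Upsilon_1^2$ and $\Upsilon_2^2$ defined and finite, for which the sequence $n^{1/2}(\widehat\Delta_n-\Delta)$ is not tight.
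\end{theorem}

The original proof needs such a condition when it appeals to Shorack (1972), whose growth assumption reads, in our notation,
\begin{equation}
\label{shorack}
\rho|H_1|\le c\,\tau^{-1/2+\gamma}\quad\text{for some }\gamma>0.
\end{equation}
The next theorem shows that we lose neither the intended examples nor the cases covered by \eqref{shorack}.

\begin{theorem}
\label{thm-tail}
Assume {\rm (GZ)}.
\begin{enumerate}[{\rm (a)}]
\item Suppose that, at each endpoint $j\in\{0,1\}$, either $a_j=0$ or $\rho\le c|w-z_0|$ near $j$. Then \eqref{tail} holds.
\item The conclusion of Theorem~\ref{thm-main} also holds when \eqref{tail} is replaced by the condition that $\rho G\in L_p$ for some $p>2$.
\end{enumerate}
\end{theorem}

By part (a), the original theorem holds with no added hypothesis whenever (i) is satisfied with $b=0$. This includes $w_{\mathrm{CTE}}$, and $w_{\mathrm{PHT}}$ with $\nu\ge1$. The same is true for $w_{\mathrm{PHT}}$ with $1/2<\nu<1$, on taking $a_0=0$ and $a_1=1-\nu$. The values $\nu\le1/2$ are excluded by (i). For an arbitrary weight, (ii) and H\"older's inequality show that part (b) applies under \eqref{shorack}, and also whenever $X$ has a finite moment of order greater than $2/(1-b)$.

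\section{Proofs}
\label{sec-proofs}

\subsection{Proof of Theorem \ref{thm-main}}
\label{sec-proof1}

\subsubsection{Reduction to centered variables}

Adding constants to $X$, $Y$ and $w$ changes neither the hypotheses nor the conclusion. We therefore assume that $\E[X]=\E[Y]=z_0=0$. Since $F_Y$ is continuous, $U$ is uniform and $Y=Q(U)$ almost surely. The residual $\xi=X-G(U)$ has conditional mean $0$ and conditional variance $v^2(U)$ given $U$, and
\begin{equation}
\label{split}
X-\beta_GY=\xi+H_1(U),\qquad (X-\beta Y)Y=\xi Y+H_2(U).
\end{equation}
The definitions of the betas give $\int wH_1\,\dd t=\int H_2\,\dd t=0$.

By (ii) and (iii), both $Q$ and $v$ belong to $L_p$ for some finite $p>r$, while $\rho\in L_q$ whenever $qb<2$. H\"older's inequality shows that $\xi$, $\xi Y$ and $\xi w(U)$ are square integrable. So is $X$, by \eqref{tail}. Finally, we record that every left-continuous $H$ of locally bounded variation satisfies
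\begin{equation}
\label{increment}
H(u)-H(s)=\int\big(\one\{s\le t\}-\one\{u\le t\}\big)\,\dd H(t).
\end{equation}

\subsubsection{Linearization and asymptotic normality}

Put $\xi_k=X_k-G(U_k)$ and $\theta_k=w(\widehat U_k)-w(U_k)$. Lemma~\ref{lem-ranks} below shows that $\theta_1$, $Y_1\theta_1$ and $v(U_1)\theta_1$ tend to $0$ in mean square. Given $U_1,\dots,U_n$, the $\theta_k$ are constants and the $\xi_k$ are independent and centered. Hence, by symmetry in $k$,
\begin{gather}
\overline z_0=\E[\theta_1]\to0,\qquad
\E\Big|\frac1n\sum_kY_k\theta_k\Big|\le\E|Y_1\theta_1|\to0,
\label{denominator}\\
\E\Big[\Big(n^{-1/2}\sum_k\xi_k\theta_k\Big)^2\Big]=\E\big[v^2(U_1)\theta_1^2\big]\to0 .
\label{noise}
\end{gather}
Lemma~\ref{lem-linear} below applies to $H_1=G-\beta_GQ$, by \eqref{tail} and because $\rho V_Q\le\rho\,(c+|Q|)\in L_2$. It gives
\begin{equation}
\label{regression}
n^{-1/2}\sum_kw(\widehat U_k)H_1(U_k)=n^{-1/2}\sum_k\psi_{H_1}(U_k)+o_{\Prob}(1).
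\end{equation}
The means $\overline X$ and $\overline Y$ are $O_{\Prob}(n^{-1/2})$. Thus \eqref{split}, \eqref{denominator}--\eqref{regression} and the law of large numbers yield
\begin{align*}
n^{1/2}(\widehat\beta_{G,n}-\beta_G)
&=\frac{n^{-1/2}\sum_k(X_k-\beta_GY_k)w(\widehat U_k)-n^{1/2}(\overline X-\beta_G\overline Y)\overline z_0}
{n^{-1}\sum_kY_kw(\widehat U_k)-\overline Y\overline z_0}\\
&=\frac{n^{-1/2}\sum_k\big(\xi_kw(U_k)+\psi_{H_1}(U_k)\big)+o_{\Prob}(1)}{B+o_{\Prob}(1)},\\
n^{1/2}(\widehat\beta_n-\beta)
&=\frac{n^{-1/2}\sum_k\big(\xi_kY_k+H_2(U_k)\big)+o_{\Prob}(1)}{D+o_{\Prob}(1)}.
\end{align*}

It remains to compute the variance. The centered variables $\chi_t=t-\one\{U\le t\}$ satisfy
\[
\E[\chi_s\chi_t]=K(s,t),\qquad \E|\chi_s\chi_t|=(1+2|s-t|)K(s,t)\le3K(s,t).
\]
By Fubini's theorem, the variables $\int\chi_t\,\dd\mu_i(t)$, $i=1,2$, are centered and square integrable, with covariances $I_{ij}$. The first of them is $\psi_{H_1}(U)$. The second is $H_2(U)$, as we see by integrating \eqref{increment} over $s$. So the two terms in \eqref{influence} are centered, with variances $\Upsilon_1^2$ and $\Upsilon_2^2$, and they are uncorrelated because $\E[\xi\mid U]=0$. Slutsky's lemma and the central limit theorem for iid variables now give Theorem~\ref{thm-main}. \hfill$\Box$

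\subsubsection{Two auxiliary lemmas}

For $s\in(0,1)$, put $s_n=\lceil ns\rceil/(n+1)$ and $w_n(s)=w(s_n)$. Since $s_n\ge s/2$ and $1-s_n\ge(1-s)/2$, we have
\begin{equation}
\label{grid}
\rho(s_n)\le2\rho(s),\qquad\text{and also}\qquad |s_n-s|\le1/n .
\end{equation}
After enlarging $c$, the bound $|w|\le c\rho$ holds on $S$ too, and so $|w_n|\le c\rho$.

\begin{lemma}
\label{lem-ranks}
If $f\in L_p$ for some finite $p>2/(1-b)$, then $\E[f^2(U_1)\theta_1^2]\to0$.
\end{lemma}

\begin{proof}
Define $q$ by $1/p+1/q=1/2$. Then $qb<2$, so we can choose $q'>q$ with $q'b<2$. Since $w(\widehat U_1)$ has the law of $w_n(U)$, the $q'$-th absolute moments of $\theta_1$ are bounded. By the strong law of large numbers, $\widehat U_1\to U_1$, and hence $\theta_1\to0$, almost surely. Therefore $\E[|\theta_1|^q]\to0$, and H\"older's inequality finishes the proof.
\end{proof}

\begin{lemma}
\label{lem-linear}
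Let $H$ be left-continuous, continuous at each point of $S$, and such that $\rho V_H\in L_2$. Then $\E|\Gamma_n(H)|\to0$, where
\[
\Gamma_n(H)=n^{-1/2}\sum_{k=1}^n\Big(w(\widehat U_k)H(U_k)-\int wH\,\dd t-\psi_H(U_k)\Big).
\]
\end{lemma}

\begin{proof}
The hypothesis implies $\rho H\in L_2$. For $0<x\le1/2$, Fubini's theorem gives
\begin{equation}
\label{ends}
\int_{(0,1/2)}\min(t,x)\rho(t)\,|\dd H(t)|
=\int_0^x\!\!\int_{(u,1/2)}\rho\,|\dd H|\,\dd u
\le c\int_0^x\rho V_H\,\dd u .
\end{equation}
By the Cauchy--Schwarz inequality, the right-hand side is finite, and is $o(x^{1/2})$ as $x\to0$. The same holds at the endpoint $1$. In particular $\int\tau\rho\,|\dd H|<\infty$, so $\psi_H$ is defined and the interchange of integrals in the next step is justified.

Let $F_n$ be the usual empirical cdf of $U_1,\dots,U_n$. In \eqref{increment}, take $u$ to be the $\lceil ns\rceil$-th smallest of these variables, so that $u\le t$ if and only if $s\le F_n(t)$. Multiplying by $w_n(s)$ and integrating over $s$, we get
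\[
\frac1n\sum_kw(\widehat U_k)H(U_k)-\int w_nH\,\dd s=\int\Big(\int_{F_n(t)}^tw_n(s)\,\dd s\Big)\dd H(t).
\]
Since $n^{-1}\sum_k\psi_H(U_k)=\int(t-F_n(t))w(t)\,\dd H(t)$, it follows that
\begin{equation}
\label{twoterms}
\Gamma_n(H)=n^{1/2}\!\int(w_n-w)H\,\dd t+n^{1/2}\!\int R_n\,\dd H,
\end{equation}
where $R_n(t)=\int_{F_n(t)}^t(w_n(s)-w(t))\,\dd s$.

One inequality controls both terms. Let $\delta(t)$ be the distance from $t$ to $S\cup\{0,1\}$. For all $s,t\in(0,1)$ with $t\notin S$,
\begin{equation}
\label{key}
|w(s)-w(t)|\le c\big(\rho(s)+\rho(t)\big)\min\Big\{1,\frac{|s-t|}{\delta(t)}\Big\}.
\end{equation}
Indeed, when $|s-t|\ge\delta(t)/2$ this follows from $|w|\le c\rho$. Otherwise, \eqref{envelope} gives $|w'|\le c\rho(t)/\delta(t)$ between $s$ and $t$, and the mean value theorem applies. Combining \eqref{key} with \eqref{grid}, we obtain
\begin{equation}
\label{keyn}
|w_n(s)-w(t)|\le c\big(\rho(s)+\rho(t)\big)\min\Big\{1,\frac{|s-t|+1/n}{\delta(t)}\Big\}.
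\end{equation}

\emph{The first term in \eqref{twoterms}.} By \eqref{keyn} with $s=t$, its absolute value is at most $c\int\varphi_n\rho|H|\,\dd t$, where $\varphi_n=\min\{n^{1/2},n^{-1/2}/\delta\}$. The functions $\varphi_n$ tend to $0$ almost everywhere. They are bounded in $L_2$, because $\int_0^\infty\min\{n,1/(nx^2)\}\,\dd x=2$. Hence they tend to $0$ weakly in $L_2$, and the term tends to $0$.

\emph{The second term in \eqref{twoterms}.} Put $d=|F_n(t)-t|$. Since $a_0,a_1<1/2$, the average of $\rho$ over any interval with endpoint $t$ is at most $2\rho(t)$. Thus \eqref{keyn} gives
\[
|R_n(t)|\le c\rho(t)\min\Big\{d,\frac{d^2+d/n}{\delta(t)}\Big\}.
\]
As $nF_n(t)$ is binomial, $\E[d^2]=\tau(t)/n$ and $\E[d]\le\min\{n^{-1/2},2\tau(t)\}$. Therefore
\begin{equation}
\label{remainder}
n^{1/2}\,\E|R_n(t)|\le c\rho(t)\min\Big\{1,\ n^{1/2}\tau(t),\ \frac{\tau(t)}{n^{1/2}\delta(t)}\Big\}
\end{equation}
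outside $S$, which is a $|\dd H|$-null set. Fix $\varepsilon>0$ so small that $\delta(t)=\min(t,1-t)$ outside $[\varepsilon,1-\varepsilon]$. The $|\dd H|$-integral of the bound \eqref{remainder} over $[\varepsilon,1-\varepsilon]$ tends to $0$ by bounded convergence. On $(0,\varepsilon)$ the bound is at most $cn^{1/2}\rho(t)\min(t,1/n)$, whose integral tends to $0$ by \eqref{ends} with $x=1/n$. The interval $(1-\varepsilon,1)$ is symmetric.
\end{proof}

\subsection{Proof of Theorem \ref{thm-example}}

We place the jumps of $G$ at the zeros of $w$, where they contribute little to the variance. Let $Y=U$ be uniform and $X=G(U)$, with
\[
w(t)=t^{-1/3}\sin(\log t),\qquad
G(t)=e^{\pi j/3}\ \text{ for }e^{-\pi(j+1)}<t\le e^{-\pi j},\ j\ge0 .
\]
Then $e^{-\pi/3}\le t^{1/3}G(t)\le1$ and $v=0$, and (GZ) holds with $b=2/3$ and $S$ empty. The formula $\int t^{x-1}\sin(\log t)\,\dd t=-1/(x^2+1)$ gives $B=9/26-9/34\ne0$. Both $|\dd\mu_1|$ and $|\dd\mu_2|$ are bounded by multiples of $\dd m=|\dd G|+t^{-1/3}\dd t$, and
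\[
\iint K\,\dd m\,\dd m\le\int m\big((u,1)\big)^2\,\dd u\le c\int u^{-2/3}\,\dd u<\infty .
\]
Thus $\Upsilon_2^2$ is defined and finite, and $\Upsilon_1^2=0$.

Since $X$ is square integrable and $Y$ is bounded, $n^{1/2}(\widehat\beta_n-\beta)$ is tight. The denominator of $\widehat\beta_{G,n}$, divided by $n$, is bounded. So it suffices to show that
\[
N_n=n^{-1/2}\sum_k\big(G(U_{k:n})-\beta_GU_{k:n}\big)\big(w(k/(n+1))-\overline z_0\big)
\]
is not tight, where $U_{1:n}<\dots<U_{n:n}$ are the order statistics. We have $N_n=\lambda_nG(U_{1:n})+A_n+o(1)$, where $A_n$ depends only on $U_{2:n},\dots,U_{n:n}$ and $\lambda_n=n^{-1/2}(w(1/(n+1))-\overline z_0)$. Let $n$ run through the integers $\lfloor e^{\pi(i+1/2)}\rfloor$, so that $|\lambda_n|\sim n^{-1/6}$.

Given $U_{2:n},\dots,U_{n:n}$, the variable $U_{1:n}$ is uniform on $(0,U_{2:n})$. Hence each value of $\lambda_nG(U_{1:n})$ has conditional probability at most $1-e^{-\pi}$, and distinct values are at least $|\lambda_n|G(U_{2:n})$ apart. This gap tends to infinity in probability, because $U_{2:n}=O_{\Prob}(1/n)$. Consequently, along our subsequence, $\limsup\Prob(|N_n|\le L)\le1-e^{-\pi}$ for every $L$. \hfill$\Box$

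\subsection{Proof of Theorem \ref{thm-tail}}

We again take $\E[X]=\E[Y]=z_0=0$.

\emph{Part (a).} By symmetry, it is enough to show that $\rho V_G$ is square integrable on some interval $(0,\varepsilon)$ with $\varepsilon<1/2$. Every positive measure $m$ on this interval satisfies
\begin{equation}
\label{energy}
\int_0^\varepsilon m\big([u,\varepsilon)\big)^2\,\dd u=\iint\min(s,t)\,\dd m\,\dd m\le2\iint K\,\dd m\,\dd m .
\end{equation}

Suppose that $a_0=0$, so that $\rho$ is bounded near $0$. By \eqref{energy} and the convergence of $I_{22}$, the function $V_{H_2}$ is square integrable near $0$. Since $Y$ is centered and not constant, $1/Q$ is bounded and monotone there. The identity $G=\beta Q+H_2/Q$ then gives $V_G\le c(1+|Q|+V_{H_2})$ near $0$, which suffices.

Suppose now that $a=a_0>0$ and $\rho\le c|w|$ on $(0,\varepsilon)$. We use the proof of Hardy's inequality. Let $\dd m=t^{-a}|\dd H_1|$ and $M(u)=m([u,\varepsilon))$, with $M(u)=0$ for $u\ge\varepsilon$. By \eqref{energy} and the convergence of $I_{11}$, we have $M\in L_2$. Moreover,
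\[
u^{-a}\int_{[u,\varepsilon)}|\dd H_1|=\int_{[u,\varepsilon)}(t/u)^a\,\dd m(t)=M(u)+a\int_1^\infty x^{a-1}M(ux)\,\dd x .
\]
By Minkowski's inequality, the $L_2$-norm of this function of $u$ is at most $\|M\|_2(1+a\int_1^\infty x^{a-3/2}\,\dd x)$, which is finite. Since $G=H_1+\beta_GQ$ and $\rho V_Q\in L_2$, part (a) follows.

\emph{Part (b).} Condition \eqref{tail} was used only to obtain $\E[X^2]<\infty$, which still holds, and $\E|\Gamma_n(H_1)|\to0$, which we now recover by truncation. Decrease $p>2$ so that $pb<2$ and $\rho Q\in L_p$. Then $\rho H_1\in L_p$. For small $\varepsilon>0$, let $H^\varepsilon$ equal $H_1$ on $[\varepsilon,1-\varepsilon]$ and be constant on $(0,\varepsilon]$ and on $[1-\varepsilon,1)$. Lemma~\ref{lem-linear} applies to $H^\varepsilon$. The rest, $h=H_1-H^\varepsilon$, satisfies
\begin{equation}
\label{rest}
\E|\Gamma_n(h)|\le\|\psi_h\|_2+\|wh\|_2+n^{1/2}\,\E|h(U_1)\theta_1| .
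\end{equation}

Write $\E_t$ for expectation given $U_1=t$, under which $(n+1)\widehat U_1-1$ is binomial with parameters $n-1$ and $t$. Then
\[
\E_t\Big[\frac1{\widehat U_1}\Big]\le\frac2t,\qquad
\E_t\Big[\frac1{1-\widehat U_1}\Big]\le\frac2{1-t},\qquad
\E_t\big[(\widehat U_1-t)^2\big]\le\frac{\tau(t)}n+\frac1{n^2}.
\]
The first two bounds and Jensen's inequality give $\E_t[\rho^2(\widehat U_1)]\le c\rho^2(t)$. Where $h(t)\ne0$ we have $\delta(t)\ge\tau(t)$. With $x=1/(n\tau(t))$, inequality \eqref{key} and the Cauchy--Schwarz inequality therefore give
\[
\E_t|\theta_1|\le c\rho(t)\min\{1,x+x^2\}^{1/2}\le c\rho(t)(2x)^{1/2}.
\]
So the last term in \eqref{rest} is at most $c\int\rho|h|\tau^{-1/2}\,\dd t\le c\|\rho h\|_p$. Since $\Gamma_n$ is linear,
\[
\limsup_{n\to\infty}\E|\Gamma_n(H_1)|\le\|\psi_h\|_2+c\|\rho h\|_p,
\]
with $c$ independent of $\varepsilon$. As $\varepsilon\to0$, the convergence of $I_{11}$ gives $\|\psi_h\|_2\to0$. With $f(t)=|\rho H_1|^p(t)+|\rho H_1|^p(1-t)$, the inequality $pb<2$ gives
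\[
\|\rho h\|_p^p\le c\int_0^\varepsilon f\,\dd t+c\,\varepsilon f(\varepsilon).
\]
Because $f$ is integrable, the right-hand side has lower limit $0$ as $\varepsilon\to0$. \hfill$\Box$

\section{Summary}
\label{sec-summary}

Up to an error $o_{\Prob}(n^{-1/2})$, the quantity $\widehat\Delta_n-\Delta$ is the average of the iid variables \eqref{influence}. This gives the limit law of Gribkova and Zitikis (2017), with $\Upsilon_1^2$ coming from the residual and $\Upsilon_2^2$ from the regression function. The residual is handled by one conditional variance, and the regression function by inequality \eqref{key} and two binomial moments. A tail condition on the regression function is needed in general, but for the weights $w_{\mathrm{CTE}}$ and $w_{\mathrm{PHT}}$ it follows from the existence of the asymptotic variance.

\section*{References}
\def\hang{\hangindent=\parindent\noindent}

\hang
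Bhattacharya, P.K. (1974).
Convergence of sample paths of normalized sums of induced order statistics.
Annals of Statistics, 2, 1034--1039.

\hang
Boos, D.D. (1979).
A differential for $L$-statistics.
Annals of Statistics, 7, 955--959.

\hang
Chen, L.H.Y. and Shao, Q.-M. (2007).
Normal approximation for nonlinear statistics using a concentration inequality approach.
Bernoulli, 13, 581--599.

\hang
Furman, E. and Zitikis, R. (2017).
Beyond the Pearson correlation: heavy-tailed risks, weighted Gini correlations, and a Gini-type weighted insurance pricing model.
ASTIN Bulletin, 47, 919--942.

\hang
Gribkova, N., Su, J. and Zitikis, R. (2022).
Inference for the tail conditional allocation: large sample properties, insurance risk assessment, and compound sums of concomitants.
Insurance: Mathematics and Economics, 107, 199--222.

\hang
Gribkova, N., Wang, M. and Zitikis, R. (2025).
Fundamentals of non-parametric statistical inference for integrated quantiles.
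arXiv:2501.17722.

\hang
Gribkova, N. and Zitikis, R. (2017).
Statistical foundations for assessing the difference between the classical and weighted-Gini betas.
arXiv:1706.05510.

\hang
Gribkova, N. and Zitikis, R. (2019).
Weighted allocations, their concomitant-based estimators, and asymptotics.
Annals of the Institute of Statistical Mathematics, 71, 811--835. arXiv:1710.03305.

\hang
H\'ajek, J. (1961).
Some extensions of the Wald--Wolfowitz--Noether theorem.
Annals of Mathematical Statistics, 32, 506--523.

\hang
Kaji, T. (2019).
Asymptotic theory of $L$-statistics and integrable empirical processes.
arXiv:1910.07572.

\hang
Mason, D.M. and Shorack, G.R. (1992).
Necessary and sufficient conditions for asymptotic normality of $L$-statistics.
Annals of Probability, 20, 1779--1804.

\hang
Serfling, R.J. (1980).
Approximation Theorems of Mathematical Statistics.
Wiley, New York.

\hang
Shorack, G.R. (1972).
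Functions of order statistics.
Annals of Mathematical Statistics, 43, 412--427.

\hang
van Zwet, W.R. (1980).
A strong law for linear functions of order statistics.
Annals of Probability, 8, 986--990.

\hang
Yang, S.S. (1981).
Linear combinations of concomitants of order statistics with application to testing and estimation.
Annals of the Institute of Statistical Mathematics, 33, 463--470.

\end{document}
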